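# Exact Penalty Parameters over Generalized Stiefel Manifolds Need Not Depend on the Small Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact penalties for minimizing $f(X)$ subject to $X^\top MX=I_p$, where $M$ is positive semidefinite with positive eigenvalues $\lambda_1\ge\dots\ge\lambda_r$. Known sufficient values of the penalty parameter either depend on the point or blow up as $\lambda_r\to0$. We ask which eigenvalues actually determine the parameter. For the SLEP model of Jiang, Liu and Xiao and objectives with curvature at most $H$, the threshold is exactly $H\max\{9/(4\lambda_p),\,3/(2\lambda_{p+1})\}$. It involves neither the gradient of $f$ nor the rest of the spectrum. For $L$-Lipschitz objectives, every mapping of the usual form $X\phi(X^\top MX)$ requires at least $4L/\sqrt{\lambda_r}$, and so do its analytic row-wise generalizations. Nevertheless, we construct a $C^\infty$ mapping whose penalty is exact on the whole space above $(4+\varepsilon)L/\sqrt{\lambda_p}$. A Borsuk–Ulam argument shows that this is optimal among continuous mappings that commute with sign changes of the columns.

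## 1 Introduction

This paper concerns the problem

$$
\min_{X\in\mathbb R^{n\times p}}\ f(X)\qquad\text{s.t.}\quad X^\top MX=I_p, \tag{OCP}
$$

where $M$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. Its feasible set $\mathcal S$ is the generalized Stiefel manifold.

**Assumption 1.1 (blanket assumption).** The function $f$ is locally Lipschitz, and $r:=\operatorname{rank}M\ge p$.

Two examples from [1] will serve as illustrations.

**Problem 1.2 (quadratic minimization).** Here $f(X)=\frac12\operatorname{tr}(X^\top AX)+\langle G,X\rangle$ with $A\succ0$.

**Problem 1.3 (sparse generalized canonical correlation analysis).** Let $\Sigma$ be the joint covariance of $k$ random vectors and $M$ its block diagonal, so that $0\preceq\Sigma\preceq kM$. The objective is

$$
f(X)=-\tfrac12\operatorname{tr}(X^\top\Sigma X)+\gamma\sum_{i=1}^n s_\mu(\|X_{i\cdot}\|),
$$

where $\gamma,\mu\ge0$, $s_\mu(t)=t^2/\mu+\mu/4$ for $t<\mu/2$, and $s_\mu(t)=t$ otherwise. In high dimensions, $M$ is typically singular or nearly so.

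### 1.1 Existing works

Jiang, Liu and Xiao [1] replace (OCP) by the unconstrained minimization of

$$
f(\mathcal A(X))+\frac\beta4\|X^\top MX-I_p\|_F^2,\qquad \mathcal A(X)=X\Big(\frac32I_p-\frac12X^\top MX\Big). \tag{SLEP}
$$

They allow $M$ to be singular and prove equivalence near each feasible $X$ when $\beta$ exceeds a constant $\beta_X$. This constant multiplies local derivative bounds by powers of $1+\|X\|_F$.

For $M=I_n$ the model is due to Xiao and Liu [2], whose threshold involves both first and second derivatives. The constraint dissolving framework [3] permits other mappings in place of $\mathcal A$. It has been extended to nonsmooth objectives through a quintic mapping [4], and to more general orthogonality constraints [6]. For positive definite $M$, a related penalty has a threshold that is independent of the point but contains the factor $\lambda_1/\lambda_n^2$ [5].

Sharp parameters are known for other models, including Fletcher's penalty at a given solution [7]. For trace minimization, the quadratic penalty recovers the correct eigenspace once its parameter exceeds the $p$-th eigenvalue of the problem [8].

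Our proofs use two older ideas. The first is concave penalization over a convex hull, developed for constant modulus sets in [9]. Applied after whitening by $M^{1/2}$, it gives a parameter proportional to $1/\lambda_n$. The second is that second-order conditions bound a multiplier by an interior eigenvalue, as in the trust-region subproblem [10].

### 1.2 Motivation

The manifold $\mathcal S$ contains points of norm at least $\lambda_r^{-1/2}$, and it is unbounded when $M$ is singular. At such points the multiplier $X^\top\nabla f(X)$ can be large, and the usual analysis makes $\beta$ dominate it. Thus the results of [1] do not in general provide one parameter for the whole manifold. Adding a ridge $\delta I_n$ to a singular $M$ makes [5] applicable, but with a factor of order $\delta^{-2}$. This suggests a question that does not arise when $M=I_n$:

> *Which eigenvalues of $M$ determine the least exact penalty parameter? Must it blow up as $M$ approaches a matrix of lower rank?*

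### 1.3 Contributions

We answer this question for two classes of objectives. Exactness means that the second-order stationary points, the local minimizers and the global minimizers all agree.

**Curvature at most $H$.** On the region $X^\top MX\prec3I_p$, the threshold of SLEP is

$$
H\max\Big\{\frac9{4\lambda_p},\ \frac3{2\lambda_{p+1}}\Big\}.
$$

Neither this value nor the constant $3$ can be improved. We obtain the corresponding formula for a family of mappings, some of which are exact on all of $\mathbb R^{n\times p}$.

**Lipschitz constant $L$.** Here the answer depends on the mapping.

- Applying $\mathcal A$ twice recovers the global minimizers on $X^\top MX\preceq4I_p$ for $\beta>4L/\sqrt{\lambda_p}$. Neither $\mathcal A$ nor the mapping of [4] admits such a bound with any constant.
- For mappings $X\phi(X^\top MX)$, and their analytic row-wise generalizations, infeasible local minimizers occur for every $\beta<4L/\sqrt{\lambda_r}$.
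- A non-analytic $C^\infty$ mapping is exact on the whole space for $\beta>(4+\varepsilon)L/\sqrt{\lambda_p}$.

**Optimality.** Among continuous mappings that fix $\mathcal S$ and commute with column sign changes, the infimum of the thresholds is $2H/\lambda_p$ for the first class when $r>p$. For the second class it is $4L/\sqrt{\lambda_p}$.

### 1.4 Organization

Section 2 fixes notation and the meaning of exactness. Section 3 contains the theorems and their proofs. Section 4 applies them to Problems 1.2 and 1.3, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notations

After an orthogonal change of coordinates, $M=\operatorname{Diag}(\lambda_1,\dots,\lambda_n)$. We set $\lambda_{n+1}=0$, $\|u\|_M=(u^\top Mu)^{1/2}$ and $E_j=\operatorname{span}\{e_1,\dots,e_j\}$. Thus $\|u\|_M^2\ge\lambda_j\|u\|^2$ on $E_j$. The matrix $U_*=(e_1/\sqrt{\lambda_1},\dots,e_p/\sqrt{\lambda_p})$ is feasible. We write

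$$
T(X)=X^\top MX,\qquad P(X)=\tfrac14\|T(X)-I_p\|_F^2,\qquad f^*=\inf_{\mathcal S}f,
$$

$$
\mathcal K_c=\{X:T(X)\preceq cI_p\},\qquad \Omega_R=\{X:T(X)\prec RI_p\},\qquad \mathcal R(X)=XT(X)^{-1/2}.
$$

For a mapping $\mathcal B$ that fixes every point of $\mathcal S$, and for $\beta>0$, let $h_{\mathcal B}=f\circ\mathcal B+\beta P$.

A *profile* is a $C^\infty$ function $\phi$ on $[0,\infty)$ with $\phi(1)=1$. It defines a smooth mapping $\mathcal A_\phi(X)=X\phi(T(X))$, whose penalty function we denote by $h_\phi$. With $z(t)=t\phi(t)^2$, we have $T(\mathcal A_\phi(X))=z(T(X))$.

A profile is *admissible on $[0,R)$*, where $1<R\le\infty$, if on this interval $\phi>0$ and

$$
z'(t)=(1-t)\,\theta(t)
$$

for a smooth, nonnegative, nonincreasing function $\theta$. In this case $\theta(0)=\phi(0)^2$ and

$$
0\le1-z(t)\le\tfrac12\theta(0)(1-t)^2\qquad(0\le t<R). \tag{1}
$$

In particular, $\mathcal A_\phi$ maps $\Omega_R$ into the convex set $\mathcal K_1$. The profile of SLEP is admissible on $[0,3)$, with $\theta(t)=\frac34(3-t)$.

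### 2.2 Constants

For $H>0$, we say that $f$ has *curvature at most $H$* if it is $C^1$ and

$$
f(Y')\le f(Y)+\langle\nabla f(Y),Y'-Y\rangle+\tfrac H2\|Y'-Y\|_F^2\qquad(Y,Y'\in\mathcal K_1). \tag{2}
$$

For an admissible profile with $\theta>0$, put

$$
\beta_\phi=H\max\Big\{\frac{\theta(0)}{\lambda_p},\ \frac{\theta(1)}{\lambda_{p+1}}\Big\},
$$

which is $+\infty$ when $r=p$.

For $U\in\mathcal S$, let $\ell_U\in[0,\infty]$ be the least constant such that

$$
|f(Y+Ucv^\top)-f(Y)|\le\ell_U\|c\|\|v\|\qquad(c,v\in\mathbb R^p)
$$

whenever both arguments lie in $\mathcal K_2$. If $f$ is $L$-Lipschitz in the Frobenius norm, then $\ell_{U_*}\le L/\sqrt{\lambda_p}$.

### 2.3 Optimality conditions

**Definition 2.1.** Let $F$ be defined on $\mathcal S$ or on an open set. A point $X$ is *second-order stationary* if $F(Y)\ge F(X)-o(\|Y-X\|_F^2)$ as $Y\to X$ in the domain of $F$.

For $C^2$ functions this says that the (Riemannian) gradient vanishes and the Hessian is positive semidefinite. Every local minimizer is second-order stationary. A point is not second-order stationary if a smooth curve through it satisfies $F(X(\tau))\le F(X)+b\tau-c\tau^2$ for small $|\tau|$, with $c>0$.

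**Definition 2.2.** A penalty function is *exact on* an open set $\Omega\supset\mathcal S$ if its restriction to $\Omega$ has the same second-order stationary points, local minimizers and global minimizers as (OCP).

## 3 Theoretical results

The proofs follow curves whose images under $\mathcal A_\phi$ are straight lines. A dimension count places the directions of these lines in $E_p$ or $E_{p+1}$, where the small eigenvalues of $M$ play no role.

### 3.1 Geometry of the leading eigenspaces

We first construct the curves.

**Proposition 3.1.** *Let $\phi$ be admissible on $[0,R)$, let $J=\{t\in[0,1):\theta(t)>0\}$, and let $X\in\Omega_R\setminus\mathcal S$. Consider two cases.*

*(a) The eigenvalues of $T(X)$ lie in $J\cup\{1\}$. Let $E$ be the column space of any feasible matrix, and let $\vartheta=\theta(0)$.*

*(b) We have $r>p$, and $T(X)$ has an eigenvalue $t>1$ with $\theta(t)>0$. Let $E=E_{p+1}$ and $\vartheta=\theta(1)$.*

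*In each case there are $u\in E$ and $v\in\mathbb R^p$ with $\|u\|_M=\|v\|=1$, a number $b$, and a smooth curve with $X(0)=X$ such that*

$$
\mathcal A_\phi(X(\tau))=\mathcal A_\phi(X)+\tau uv^\top,\qquad P(X(\tau))\le P(X)+b\tau-\frac{\tau^2}{2\vartheta}+o(\tau^2). \tag{3}
$$

*In case (a), $\mathcal A_\psi(X(\tau))$ is constant for every profile $\psi$ that vanishes on $J$.*

*Proof.* (a) Let $(V_1,V_0)$ be an orthogonal matrix such that $V_1$ spans the eigenspace of $T(X)$ for the eigenvalue $1$. Since $V_1$ has at most $p-1$ columns, there is $u\in E$ with $\|u\|_M=1$ and $u^\top MXV_1=0$. Take a unit vector $v$ in the range of $V_0$ and set

$$
Y(\tau)=(\mathcal A_\phi(X)+\tau uv^\top)V_0,\qquad Z(\tau)=Y(\tau)^\top MY(\tau).
$$

The columns of $Y(\tau)$ are $M$-orthogonal to $XV_1$. Since $z'>0$ on the interval $J$, the function $z|_J$ has a smooth inverse. For small $\tau$, the spectrum of $Z(\tau)\succeq0$ lies in $z(J)$. Define

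$$
X(\tau)=XV_1V_1^\top+Y(\tau)\big[\phi(z^{-1}(Z(\tau)))\big]^{-1}V_0^\top.
$$

Then $X(0)=X$ and $T(X(\tau))=V_1V_1^\top+V_0\,z^{-1}(Z(\tau))V_0^\top$. This gives the identity in (3), and also $\mathcal A_\psi(X(\tau))=XV_1V_1^\top$.

Moreover, $P(X(\tau))=\operatorname{tr}\chi(Z(\tau))$, where $\chi(z(t))=\frac14(1-t)^2$. Differentiation gives $\chi'(z(t))=-1/(2\theta(t))$. Hence $\chi$ is concave and $\chi'\le-1/(2\theta(0))$. The tangent inequality for concave trace functions (Klein's inequality [11]) gives

$$
P(X(\tau))\le P(X)+\langle\chi'(Z(0)),\,Z(\tau)-Z(0)\rangle.
$$

The matrix $Z(\tau)$ is quadratic in $\tau$, with leading coefficient $V_0^\top vv^\top V_0$. This proves the inequality in (3).

(b) Let $v$ be a unit eigenvector for $t$. The condition $X^\top Mu=0$ consists of $p$ equations, so it has a solution $u\in E_{p+1}$ with $\|u\|_M=1$. Since $z'(t)\ne0$, we can solve $z(t(\tau))=z(t)+\tau^2$ smoothly with $t(0)=t$. Define

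$$
X(\tau)=X(I_p-vv^\top)+\frac{\phi(t)Xv+\tau u}{\phi(t(\tau))}\,v^\top.
$$

Then $T(X(\tau))=T(X)+(t(\tau)-t)vv^\top$, which gives the identity in (3). Finally,

$$
P(X(\tau))-P(X)=\frac{t-1}{2z'(t)}\tau^2+O(\tau^4)=-\frac{\tau^2}{2\theta(t)}+O(\tau^4),
$$

and $\theta(t)\le\theta(1)$. ∎

The next proposition bounds distances from above and below in terms of $\lambda_p$.

**Proposition 3.2.** *(a) Every $Y\in\mathcal K_1$ is a convex combination $\sum_j\omega_jW_j$ of feasible points with*

$$
\sum_j\omega_j\|W_j-Y\|_F^2\le\frac{\operatorname{tr}(I_p-T(Y))}{\lambda_p}.
$$

*(b) If rows $p,\dots,r$ of $Y_0$ vanish, then $\lambda_{\min}(T(Y))\le\lambda_p\|Y-Y_0\|_F^2$ for every $Y$.*

*Proof.* (a) The set $\mathcal C=\{W\in\mathcal K_1:\operatorname{range}(W-Y)\subset E_p\}$ is compact and convex. Let $W\in\mathcal C$ be infeasible, and let $V_1$ span the eigenspace of $T(W)$ for the eigenvalue $1$. Choose nonzero $u\in E_p$ and $v$ with $u^\top MWV_1=0$ and $V_1^\top v=0$. Then $W\pm\tau uv^\top\in\mathcal C$ for small $\tau$, so $W$ is not an extreme point.

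By Minkowski's theorem, $Y$ is therefore a convex combination of points $W_j\in\mathcal C\cap\mathcal S$. For this combination,

$$
\lambda_p\sum_j\omega_j\|W_j-Y\|_F^2\le\sum_j\omega_j\operatorname{tr}T(W_j-Y)=p-\operatorname{tr}T(Y).
$$

(b) Choose a unit vector $v$ annihilated by the first $p-1$ rows of $Y$. Then

$$
v^\top T(Y)v=\sum_{i=p}^r\lambda_i\big((Y-Y_0)v\big)_i^2\le\lambda_p\|Y-Y_0\|_F^2.\qquad∎
$$

### 3.2 Equivalence for objectives with bounded curvature

We now show that $\beta_\phi$ is sufficient, with no bound on $\nabla f$ or on $\|X\|_F$.

**Theorem 3.3.** *Let $\phi$ be admissible on $[0,R)$ with $\theta>0$, and let $f$ have curvature at most $H$. If $\beta>\beta_\phi$, then $h_\phi$ is exact on $\Omega_R$.*

*Proof.* *Infeasible points.* Every $X\in\Omega_R\setminus\mathcal S$ falls under one of the cases of Proposition 3.1, where we take $E=E_p$ in case (a). By (2) and (3), for some $b'$,

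$$
h_\phi(X(\tau))\le h_\phi(X)+b'\tau+\frac12\Big(H\|u\|^2-\frac\beta\vartheta\Big)\tau^2+o(\tau^2).
$$

We have $\|u\|^2\le1/\lambda_p$ in case (a) and $\|u\|^2\le1/\lambda_{p+1}$ in case (b). The quadratic coefficient is negative in both cases, so $X$ is not second-order stationary.

*Feasible points.* Since $h_\phi=f$ on $\mathcal S$, second-order stationarity and local minimality pass from $h_\phi$ to (OCP).

Conversely, let $X$ be second-order stationary for (OCP). Then $\nabla f(X)=MX\Lambda$ for a symmetric matrix $\Lambda$. Choose $u\in E_{p+1}$ with $X^\top Mu=0$ and $\|u\|_M=1$. For any unit vector $v$, the curve

$$
W(\tau)=X+\big((\sqrt{1-\tau^2}-1)Xv+\tau u\big)v^\top
$$

is feasible. By (2),

$$
f(W(\tau))\le f(X)+\tfrac12\big(H\|u\|^2-v^\top\Lambda v\big)\tau^2+o(\tau^2).
$$

Hence $\Lambda\preceq(H/\lambda_{p+1})I_p$.

For $Y$ near $X$, put $W=\mathcal R(Y)$ and $C=T(Y)-I_p$. Since $\sqrt{z(1+c)}=1-\frac14\theta(1)c^2+O(|c|^3)$,

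$$
\mathcal A_\phi(Y)=W-\tfrac14\theta(1)WC^2+O(\|C\|_F^3).
$$

As $Y\to X$, continuity of $\nabla f$ gives

$$
h_\phi(Y)=f(W)+\tfrac14\big\langle\beta I_p-\theta(1)\Lambda,\ C^2\big\rangle+o(1)\|C\|_F^2. \tag{4}
$$

The matrix $\beta I_p-\theta(1)\Lambda$ is positive definite, so $h_\phi(Y)\ge f(\mathcal R(Y))$ near $X$. Also $\|\mathcal R(Y)-X\|_F=O(\|Y-X\|_F)$. Therefore second-order stationarity and local minimality pass from (OCP) to $h_\phi$.

*Global minimizers.* For $X\in\Omega_R$, apply Proposition 3.2(a) to $Y=\mathcal A_\phi(X)$ and average (2). The linear terms cancel, and (1) gives

$$
f^*\le f(Y)+\frac H{2\lambda_p}\operatorname{tr}(I_p-T(Y))\le f(Y)+\frac{\theta(0)H}{\lambda_p}P(X).
$$

Thus $h_\phi(X)>f^*$ at infeasible points, and the global minimizers agree. ∎

Both terms in $\beta_\phi$ are needed, already for Euclidean projection problems.

**Theorem 3.4.** *Let $\phi$ be as in Theorem 3.3 and let $0<\beta<\beta_\phi$. Then there is $Y_0$ such that, for $f(Y)=\frac H2\|Y-Y_0\|_F^2$, the function $h_\phi$ is not exact on $\Omega_R$.*

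*Proof.* Suppose first that $\beta<\theta(0)H/\lambda_p$. Let $Y_0$ be $U_*$ with its last column replaced by zero. Then $h_\phi(Y_0)=\beta/4$. For $X$ near $Y_0$, the smallest eigenvalue $t$ of $T(X)$ is near $0$, and $\lambda_{\min}(T(\mathcal A_\phi(X)))=z(t)$. By Proposition 3.2(b),

$$
h_\phi(X)\ge\frac{Hz(t)}{2\lambda_p}+\frac\beta4(1-t)^2\ge\frac\beta4+\frac t2\Big(\frac{H\phi(t)^2}{\lambda_p}-\beta\Big)\ge\frac\beta4.
$$

So $Y_0$ is an infeasible local minimizer.

Suppose next that $\beta<\theta(1)H/\lambda_{p+1}$. Choose $\nu>\beta/\theta(1)$ with $\nu\lambda_{p+1}<H$. Put

$$
\Lambda=\operatorname{Diag}(-N,\dots,-N,\nu),\qquad Y_0=U_*-H^{-1}MU_*\Lambda.
$$

Then $\nabla f(U_*)=MU_*\Lambda$. On a tangent direction $D=(d_1,\dots,d_p)$, the Hessian of the Lagrangian is

$$
H\|D\|_F^2-\nu\|d_p\|_M^2+N\sum_{j<p}\|d_j\|_M^2.
$$

If the last sum vanishes, the tangency condition $U_*^\top MD+D^\top MU_*=0$ forces $d_p\perp E_p$. The form is then at least $(H-\nu\lambda_{p+1})\|D\|_F^2$. By compactness of the unit sphere, it is positive definite on the tangent space for large $N$. Thus $U_*$ is a strict local minimizer of (OCP).

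However, $\beta I_p-\theta(1)\Lambda$ has a negative eigenvalue. By (4), $U_*$ is not second-order stationary for $h_\phi$. ∎

Three choices of profile give the following consequences.

**Corollary 3.5.** *Let $r>p$, and consider objectives with curvature at most $H$.*

*(a) The threshold of SLEP on $\Omega_3$ is $H\max\{9/(4\lambda_p),\,3/(2\lambda_{p+1})\}$.*

*(b) The threshold of the mapping $2X(I_p+X^\top MX)^{-1}$ on $\mathbb R^{n\times p}$ is $H\max\{4/\lambda_p,\,1/(2\lambda_{p+1})\}$.*

*(c) For every $\varepsilon>0$, some profile has threshold at most $(2+\varepsilon)H/\lambda_p$ on $\mathbb R^{n\times p}$.*

*Proof.* For (a), $\theta(t)=\frac34(3-t)$. For (b), which is a classical rational step for the polar decomposition, $\theta(t)=4/(1+t)^3$.

For (c), take a smooth nonincreasing function equal to $1$ on $[0,1-\delta]$ and to $0$ on $[1,\infty)$. Add $\delta e^{-t}$, and rescale to obtain $\theta$ with $\int_0^1(1-t)\theta(t)\,dt=1$. As $\delta\to0$, we have $\theta(0)\to2$, $\theta(1)\to0$ and $\int_1^\infty(t-1)\theta(t)\,dt\to0$. So for small $\delta$, the function $z(t)=\int_0^t(1-y)\theta(y)\,dy$ is positive on $(0,\infty)$, and $\phi(t)=\sqrt{z(t)/t}$ is the required profile. ∎

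**Remark 3.6.** The constant $3$ in (a) cannot be increased, whatever $\beta$ is. Fix $W\in\mathcal S$ and $s>\sqrt3$, and take the linear objective $f(Y)=\frac{2\beta s}3\langle MW,Y\rangle$. Write a point near $sW$ as $W'S$, with $W'\in\mathcal S$ and $S$ symmetric and near $sI_p$. Since $3S-S^3\prec0$ and $\|W^\top MW'\|_2\le1$, the value of SLEP there is at least $\beta\operatorname{tr}q(S)$, where

$$
q(x)=\tfrac s3(3x-x^3)+\tfrac14(x^2-1)^2,\qquad q'(x)=(x^2-1)(x-s).
$$

Equality holds at $sW$, which is therefore an infeasible local minimizer.

### 3.3 Equivalence for Lipschitz objectives

In Problem 1.3, the curvature is unbounded as $\mu\to0$. We therefore seek thresholds that use only a Lipschitz constant.

#### 3.3.1 Equivalence on global minimizers

The following theorem identifies the profiles whose threshold for global minimizers is uniform in $M$.

**Theorem 3.7.** *Let $n>p$, let $\phi$ be a profile, let $\mathcal I\subset[0,\infty)$ contain $1$, and let $c>0$. The following are equivalent.*

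*(i) For every $M$ of rank at least $p$, every $L$-Lipschitz $f$, and every $X$ such that the spectrum of $T(X)$ lies in $\mathcal I$,*

$$
f(\mathcal A_\phi(X))+\frac{4cL}{\sqrt{\lambda_p}}P(X)\ge f^*.
$$

*(ii) For all $t\in\mathcal I$, we have $0\le1-z(t)\le c^2(1-t)^4$.*

*Proof.* Assume (ii), and let $t_1,\dots,t_p$ be the eigenvalues of $T(X)$. Then $\mathcal A_\phi(X)\in\mathcal K_1$, and Proposition 3.2(a) gives

$$
\operatorname{dist}(\mathcal A_\phi(X),\mathcal S)^2\le\frac{c^2}{\lambda_p}\sum_i(1-t_i)^4\le\frac{(4cP(X))^2}{\lambda_p}.
$$

This implies (i).

Assume (i), and fix $t\in\mathcal I$. For $0<\delta<1$, take

$$
M=\operatorname{Diag}(I_p,\delta,0,\dots,0),\qquad X=(e_1,\dots,e_{p-1},\sqrt{t/\delta}\,e_{p+1}),
$$

and $f=\|\cdot-\mathcal A_\phi(X)\|_F$. By (i), some feasible point is within distance $d=c(1-t)^2$ of $\mathcal A_\phi(X)$. Its last column $w$ satisfies

$$
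1-\delta w_{p+1}^2=\sum_{i\le p}w_i^2\in[0,d^2],\qquad\big|\sqrt\delta\,w_{p+1}-\sqrt t\,\phi(t)\big|\le\sqrt\delta\,d.
$$

Letting $\delta\to0$ gives (ii). ∎

For SLEP, $1-z(t)=\frac14(1-t)^2(4-t)$. For the quintic mapping of [4], $1-z$ has a zero of order three at $1$. Both violate (ii) on every neighborhood of $1$.

In contrast, the formula for SLEP gives $0\le1-z(z(t))\le(1-t)^4$ on $[0,4]$. Hence the penalty built from $\mathcal A\circ\mathcal A$ has the correct global minimizers on $\mathcal K_4$ for every $\beta>4L/\sqrt{\lambda_p}$. The second application of $\mathcal A$ needs no further product with $M$.

#### 3.3.2 An obstruction for local minimizers

No single profile achieves the same uniformity for local minimizers. We prove this for the larger class of *row-wise mappings*

$$
\mathcal B(X)_{i\cdot}=X_{i\cdot}\,\phi_i(T(X)),\qquad i=1,\dots,n, \tag{5}
$$

where each $\phi_i$ is a profile. This class contains every polynomial mapping $\sum_jM^jXq_j(X^\top MX)$ that fixes $\mathcal S$.

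**Theorem 3.8.** *Suppose that the profiles in (5) are either all equal or all real analytic. If $\beta<4L/\sqrt{\lambda_r}$, then $h_{\mathcal B}$ has an infeasible local minimizer in $\mathcal K_1$ for some convex $L$-Lipschitz $f$.*

*Proof.* Let $a(s)=s\phi_r(s^2)$. Since $\int_0^1a'(s)\,ds=1$ and $\int_0^1s(1-s^2)\,ds=\frac14$, the inequality

$$
La'(s)>\beta\sqrt{\lambda_r}\,s(1-s^2) \tag{6}
$$

holds on an open subinterval of $(0,1)$. Choose $s$ in this subinterval so that, with $t=s^2$,

$$
\phi_i(t)\ne0\quad\text{and}\quad1-t\phi_i(t)\phi_r(t)\ne0\qquad\text{for all }i. \tag{7}
$$

For analytic profiles this is possible because the two functions are nonzero at $t=1$ and $t=0$, respectively. For equal profiles, (7) says that $a(s)\notin\{0,\pm1\}$, and $a$ is strictly increasing on the subinterval.

Put

$$
X=\Big(\frac{e_1}{\sqrt{\lambda_1}},\dots,\frac{e_{p-1}}{\sqrt{\lambda_{p-1}}},\frac{s\,e_r}{\sqrt{\lambda_r}}\Big),\qquad f=L\|\cdot-\mathcal B(X)\|_F.
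$$

Let $\mathcal U$ consist of the matrices supported in the leading $(p-1)\times(p-1)$ block, and let $Q$ be the orthogonal projection onto $\mathcal U^\perp$. For $S\in\mathcal U$, the matrix $T(X+S)$ is block diagonal with last entry $t$. Consequently,

$$
Q\mathcal B(X+S)=Q\mathcal B(X),\qquad P(X+S)\ge P(X). \tag{8}
$$

Let $\Gamma$ be the derivative of $Q\mathcal B$ at $X$, restricted to $\mathcal U^\perp$. Put $d_i=(1-\phi_i(t))/(1-t)$. By the divided-difference formula for derivatives of matrix functions [12, Theorem V.3.3], $\Gamma$ acts on a direction $D$ as follows.

- A row $i\notin\{1,\dots,p-1,r\}$ is multiplied by $\operatorname{Diag}(1,\dots,1,\phi_i(t))$.
- The entry $D_{rp}$ is multiplied by $a'(s)$.
- For $j<p$, the pair $(\sqrt{\lambda_j}D_{jp},\sqrt{\lambda_r}D_{rj})^\top$ is multiplied by

$$
\begin{pmatrix}\phi_j(t)+d_j&sd_j\\ sd_r&1+td_r\end{pmatrix},\qquad\text{whose determinant is }\ \frac{1-t\phi_j(t)\phi_r(t)}{1-t}.
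$$

Thus $\Gamma$ is injective by (6) and (7). Also $\langle\nabla P(X),D\rangle=-\sqrt{\lambda_r}\,s(1-s^2)D_{rp}$. It follows that

$$
L\|\Gamma D\|_F+\beta\langle\nabla P(X),D\rangle>0\qquad(0\ne D\in\mathcal U^\perp).
$$

Indeed, this follows from (6) when $D_{rp}\ne0$, and from injectivity otherwise. By homogeneity, the left side is at least $c\|D\|_F$ for some $c>0$.

Now let $(S,D)\to0$ in $\mathcal U\times\mathcal U^\perp$. Using (8) and continuity of the derivatives,

$$
\begin{aligned}
h_{\mathcal B}(X+S+D)-h_{\mathcal B}(X)
&\ge L\|Q\mathcal B(X+S+D)-Q\mathcal B(X+S)\|_F\\
&\qquad+\beta\big(P(X+S+D)-P(X+S)\big)\\
&\ge(c-o(1))\|D\|_F.
\end{aligned}
$$

So the infeasible point $X$ is a local minimizer. ∎

#### 3.3.3 A mapping that avoids the obstruction

We use two profiles that act on disjoint ranges of singular values. Where the first acts, the image of a descent curve moves only inside a fixed $p$-dimensional column space. Where the second acts, the penalty can be decreased without moving the image at all.

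Fix $\varepsilon>0$. Choose $\sigma\in(0,\frac12)$ with $(4+\varepsilon)\int_\sigma^{1-\sigma}s(1-s^2)\,ds>1$. Then there is a smooth nondecreasing function $a$ such that

$$
a=0\text{ on }[0,\sigma],\qquad a=1\text{ on }[1-\sigma,\infty),\qquad a'(s)\le(4+\varepsilon)\,s\,|1-s^2|. \tag{9}
$$

Set $\psi(t)=a(\sqrt t)/\sqrt t$, with $\psi(0)=0$.

Next, choose a smooth nonincreasing $\theta\ge0$ that is positive exactly on $[0,\sigma^2)$ and satisfies $\int_0^1(1-t)\theta(t)\,dt=1$. Set

$$
z(t)=\int_0^t(1-y)\theta(y)\,dy,\qquad\phi(t)=\sqrt{z(t)/t}.
$$

This profile is admissible on $[0,\infty)$ and equals $t^{-1/2}$ for $t\ge\sigma^2$.

Finally, fix any $U\in\mathcal S$. The matrix $\Pi=UU^\top M$ is the $M$-orthogonal projection onto the column space of $U$. Define the $C^\infty$ mapping

$$
\mathcal B(X)=\Pi\,\mathcal A_\psi(X)+(I_n-\Pi)\,\mathcal A_\phi(X). \tag{10}
$$

For $U=U_*$ this mapping has the form (5), with two distinct non-analytic profiles.

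**Theorem 3.9.** *Let $\mathcal B$ be given by (10). If $\beta>(4+\varepsilon)\ell_U$, then $h_{\mathcal B}$ is exact on $\mathbb R^{n\times p}$. In particular, with $U=U_*$, it is exact for every $L$-Lipschitz $f$ whenever $\beta>(4+\varepsilon)L/\sqrt{\lambda_p}$.*

*Proof.* Both $\mathcal A_\psi$ and $\mathcal A_\phi$ take values in $\mathcal K_1$, and the two terms in (10) are $M$-orthogonal. Hence $\mathcal B$ takes values in $\mathcal K_2$.

*Feasible points.* Near $\mathcal S$ we have $\mathcal B=\mathcal R$. Thus $h_{\mathcal B}\ge f\circ\mathcal R$ there, with equality on $\mathcal S$. The feasible second-order stationary points and local minimizers of the two problems therefore agree.

*Infeasible points.* Let $X\notin\mathcal S$. Suppose first that $T(X)$ has an eigenvalue $s^2$ with $s\ge\sigma$ and $s\ne1$. Let $v$ be a corresponding unit eigenvector and $x=Xv/s$. For $s'$ between $s$ and $1$, put $X'=X+(s'-s)xv^\top$. Then

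$$
\mathcal A_\phi(X')=\mathcal A_\phi(X),\qquad\mathcal B(X')-\mathcal B(X)=(a(s')-a(s))\,U(U^\top Mx)v^\top.
$$

Here $\|U^\top Mx\|\le1$, and (9) gives $|a(s')-a(s)|\le(4+\varepsilon)(P(X)-P(X'))$. Therefore

$$
h_{\mathcal B}(X')\le h_{\mathcal B}(X)-\big(\beta-(4+\varepsilon)\ell_U\big)\big(P(X)-P(X')\big).
$$

Since $s|1-s^2|>0$, this decrease is of first order in $|s'-s|$.

Otherwise, the eigenvalues of $T(X)$ lie in $[0,\sigma^2)\cup\{1\}$. Apply Proposition 3.1(a) with $E=\operatorname{range}U$. Along the resulting curve, $\mathcal A_\psi$ is constant. So is $(I_n-\Pi)\mathcal A_\phi$, because $u\in E$. Hence $f\circ\mathcal B$ is constant along the curve, while $P$ satisfies (3).

In neither case is $X$ second-order stationary.

*Global minimizers.* Fix $X$ and consider the closed set

$$
\mathcal F=\{X':(I_n-\Pi)\mathcal A_\phi(X')=(I_n-\Pi)\mathcal A_\phi(X)\}.
$$

Since $\Pi\mathcal K_1$ is bounded, both $\mathcal B$ and $\mathcal A_\phi$ are bounded on $\mathcal F$. On a sublevel set of $h_{\mathcal B}|_{\mathcal F}$, the matrix $T(X')$ is therefore bounded, and so is $X'=\mathcal A_\phi(X')\phi(T(X'))^{-1}$. Thus $h_{\mathcal B}$ attains its minimum on $\mathcal F$.

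Both descent curves above preserve $\mathcal F$, so every minimizer on $\mathcal F$ is feasible. It follows that $h_{\mathcal B}(X)\ge f^*$, strictly if $X$ is infeasible. ∎

### 3.4 Optimality of the thresholds

The eigenvalue $\lambda_p$ cannot be avoided. Call a mapping *sign-symmetric* if $\mathcal B(X\Delta)=\mathcal B(X)\Delta$ for every diagonal matrix $\Delta$ with diagonal entries $\pm1$. All the mappings above have this property.

We use the following Borsuk–Ulam theorem of Fadell and Husseini [13]; see also [14]. *For $1\le m<r$, every continuous sign-symmetric map from $\{Z\in\mathbb R^{r\times m}:Z^\top Z=I_m\}$ to $\mathbb R^{(r-m)\times m}$ has a zero.*

**Theorem 3.10.** *Let $\mathcal B$ be continuous and sign-symmetric, and let it fix $\mathcal S$. Then some $X\in\mathcal K_1$ satisfies*

$$
P(X)=\tfrac14,\qquad\operatorname{dist}(\mathcal B(X),\mathcal S)\ge\lambda_p^{-1/2}.
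$$

*Consequently, $h_{\mathcal B}$ is not exact on any open set containing $\mathcal K_1$ in either of these cases:*

*(a) $\beta<4L/\sqrt{\lambda_p}$ and $f=L\|\cdot-\mathcal B(X)\|_F$;*

*(b) $\beta<2H/\lambda_p$ and $f=\frac H2\|\cdot-\mathcal B(X)\|_F^2$.*

*Proof.* If $p=1$, take $X=0$. Sign symmetry gives $\mathcal B(X)=0$.

Let $p\ge2$. For $Z\in\mathbb R^{r\times(p-1)}$ with orthonormal columns, let $X_Z\in\mathbb R^{n\times p}$ have leading block $\operatorname{Diag}(\lambda_1,\dots,\lambda_r)^{-1/2}Z$ and zeros elsewhere. Changing the sign of the last column fixes $X_Z$, so the last column of $\mathcal B(X_Z)$ vanishes. Rows $p,\dots,r$ of the other columns define a continuous sign-symmetric map of $Z$ into $\mathbb R^{(r-p+1)\times(p-1)}$. Take $X=X_Z$ at a zero of this map.

In both situations, $T(X)=\operatorname{Diag}(1,\dots,1,0)$ and rows $p,\dots,r$ of $\mathcal B(X)$ vanish. Proposition 3.2(b) gives the distance bound.

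In (a) and (b), we obtain $h_{\mathcal B}(X)=\beta/4<f^*$. Since $f$ is coercive, (OCP) has a global minimizer, and that point does not minimize $h_{\mathcal B}$. ∎

Together with Corollary 3.5(c) and Theorem 3.9, this gives the two infima stated in Section 1.3.

## 4 Applications

**Quadratic minimization.** In Problem 1.2, let $r>p$, and let $\mu_1\le\dots\le\mu_r$ be the finite eigenvalues of the pencil $(A,M)$. The substitution $X\mapsto A^{1/2}X$ preserves the form of SLEP. It gives $H=1$ and replaces $\lambda_j$ by $1/\mu_j$. Hence SLEP is exact on $\Omega_3$ for

$$
\beta>\max\{\tfrac94\mu_p,\ \tfrac32\mu_{p+1}\},
$$

however large the linear term $G$ is. By Theorem 3.4, no parameter below this bound works for all $G$.

**Canonical correlation analysis.** In Problem 1.3, let $r>p$. If $\gamma=0$, the objective is concave, so every $\beta>0$ makes SLEP exact on $\Omega_3$. If $\gamma,\mu>0$, Corollary 3.5 applies with $H=2\gamma/\mu$.

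The mapping (10) removes the dependence on $\mu$. For $Y\in\mathcal K_2$ and unit vectors $c,v$, the bound $0\preceq\Sigma\preceq kM$ gives $|(Uc)^\top\Sigma Yv|\le\sqrt2\,k$. Each $s_\mu$ is $1$-Lipschitz, so

$$
\ell_U\le\sqrt2\,k+\gamma\|U\|_{2,1},\qquad\text{where }\|U\|_{2,1}=\sum_i\|U_{i\cdot}\|.
$$

Taking $\varepsilon=\frac12$, the parameter

$$
\beta=5\big(\sqrt2\,k+\gamma\|U\|_{2,1}\big)
$$

is exact on the whole space for all $\mu\ge0$, including the nonsmooth problem $\mu=0$. It is computed from a single feasible point $U$, with no spectral information about $M$. Given $MU$, evaluating (10) takes one product with $M$, a $p\times p$ eigendecomposition and $O(np^2)$ further operations.

## 5 Conclusion

The exact penalty parameter need not blow up as $M$ loses rank. For objectives with bounded curvature, the threshold of SLEP is determined by $\lambda_p$ and $\lambda_{p+1}$. For Lipschitz objectives, the usual mappings do depend on the smallest positive eigenvalue, while a smooth mapping with two profiles comes arbitrarily close to the optimal value $4L/\sqrt{\lambda_p}$.

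These results concern the landscape of the penalty function and do not bound iteration counts. We have not determined the optimal threshold without sign symmetry, or whether an analytic mapping outside the class (5) can avoid the dependence on $\lambda_r$.
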